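\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{A Short Proof of Max Entrywise Error Bounds for Tensor Estimation via Similarity Based Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a symmetric $n\times n\times n$ tensor of constant rank whose entries are revealed, with bounded noise, independently with probability $p=n^{-3/2+\kappa}$. Shah and Yu showed that a nearest neighbor algorithm estimates it with mean squared error $O(n^{-(\kappa-\psi)})$ and maximum entrywise error $O(n^{-(\kappa-\psi)/2})$, for arbitrarily small $\psi>0$. We give a short proof of these bounds for the same algorithm. We hold the latent variables fixed while the algorithm explores the data. Every step then averages independent variables, and Bernstein's inequality is the only concentration result we need to quote. The same argument covers approximately low rank tensors. We also settle the failure probability $\exp(-\Omega(n^{2\psi}))$ stated in their theorem. We prove it for all $\psi$ up to an explicit value $\psi_*\ge\kappa/3$, show that it is false beyond that value, and prove it for every $\psi<\kappa$ once one statistic in the algorithm is clipped at a constant.
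\end{abstract}

\section{Introduction}

In tensor estimation one sees noisy values of a few entries of a multiway array, such as ratings indexed by user, product and time, and wants to predict all of its entries. When individual predictions are to be acted upon, a small average error is not enough, and one asks that every entry be accurate.

Shah and Yu \cite{SY} obtained such a guarantee from $n^{3/2+\kappa}$ observations of a low rank $3$-order tensor. Their algorithm grows a tree of observations around each coordinate, compares trees to decide which coordinates are similar, and averages over similar entries. The algorithm is easy to describe, but its analysis is long, mainly because different vertices of a tree can share a latent variable. In this work we show that this dependence disappears when the randomness is revealed in a different order.

\subsection{Related Literature}

The closest work is \cite{SY}, which contains the only earlier analysis of this algorithm that we know of. It extends the matrix algorithm and martingale analysis of Borgs, Chayes, Shah and Yu \cite{BCSY}. The idea of comparing neighborhoods, and of following them layer by layer in an eigenbasis, goes back to Abbe and Sandon \cite{AS}. Yu and Xi \cite{YX} apply the matrix algorithm to tensors with side information.

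Other estimators work with about $n^{3/2}$ observations, including sum of squares relaxations \cite{BM}, spectral methods \cite{MS} and, for weak recovery, non-backtracking walks \cite{SZ}. Cai, Li, Poor and Chen \cite{CLPC} prove entrywise bounds with better rates for gradient descent, by a leave-one-out analysis. These results do not apply to the nearest neighbor estimator. They do treat the tensor as fixed and only the observations as random, and we borrow that point of view.

The similarity statistic of \cite{SY} is a weighted count of two-edge stars. It is well known that a single vertex of high degree can govern the upper tail of such a count \cite{SW,AkS}, and a similar term appears in tail bounds for sparse quadratic forms \cite{DHWZ}. Our counterexample adapts the standard argument of planting such a vertex.

\subsection{Contribution}

We address two questions.
\begin{itemize}
\item[1.] Can the algorithm be analyzed using only sums of independent variables?
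\item[2.] Does it have the exponentially small failure probability stated in \cite[Theorem 5.1]{SY}?
\end{itemize}

The answer to the first is yes. The proof in \cite{SY} controls the sizes of the layers of a tree and then reveals the latent variables layer by layer. This produces a martingale. Its increments require Hoeffding's inequality, a comparison for sampling without replacement, an inequality for U-statistics, and a conversion from tails to moment generating functions. A covariance computation and a second U-statistic are needed to join two trees, and approximate rank has its own perturbation analysis.

We fix all the latent variables first. Vertices then join the next layer independently, whether or not they share coordinates, and one sampling lemma gives both the size of the layer and its weighted average. The latent variables enter only through an $r\times r$ Gram matrix over the \emph{unvisited} coordinates. This matrix is close to the identity, because the set of unvisited coordinates is large and does not depend on the latent variables. The same observation joins two trees, and approximate rank only adds an error term to the means. We thus need no martingale, U-statistic inequality, covariance computation, separate growth lemma or perturbation analysis.

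We retain from \cite{SY,BCSY} the algorithm, the ideal distance, the layer averages that are tracked, and the final bias and variance argument. Clipping the star statistic is also a device from the proof in \cite{SY}. No lemma from those papers is assumed.

The answer to the second question depends on $\psi$. Lemma 7.7 of \cite{SY} has a failure term $O(n^{-6})$ that is left out when the lemma is applied, so the argument there yields only a polynomially small failure probability. A single exponential moment lets us prove the stated probability for the unmodified algorithm when $\psi\le\psi_*$. This includes the regime of small $\psi$, on which \cite{SY} focuses. For larger $\psi$ the error rates still hold, but we show that the stated probability is false and that clipping restores it.

\section{Preliminaries}

We write $\avg$ for the average over a finite set. Bernstein's inequality \cite[Section 2.8]{BLM} states that if $X_1,\dots,X_m$ are independent, $|X_i-\E X_i|\le K$ and $\sum_i\mathrm{Var}(X_i)\le V$, then
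\[
\bP\Big(\Big|\sum_i(X_i-\E X_i)\Big|>z\Big)\le 2\exp\Big(-\frac{z^2}{2V+2Kz/3}\Big).
\]
In particular, if $|X_i|\le b$ and $\sum_i\bP(X_i\ne0)\le\mu$, we may take $K=2b$ and $V=b^2\mu$ to get
\begin{equation}\label{eq:bern}
\bP\Big(\Big|\sum_i(X_i-\E X_i)\Big|>\delta b\mu\Big)\le 2e^{-\delta^2\mu/4}\qquad(0<\delta\le1).
\end{equation}

\begin{lemma}[Sampling]\label{lem:sample}
Each of $m$ independent items is selected with probability $\pi$. If selected, item $i$ reports a value in $[-b,b]$ whose conditional mean is $v_i$. Let $0<\delta\le\frac12$. With probability at least $1-4e^{-\delta^2\pi m/4}$, the number of selected items lies in $(1\pm\delta)\pi m$, and the average reported value is within $4\delta b$ of $\bar v=\avg_i v_i$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:bern} with $\mu=\pi m$ to the number $N$ of selected items and to the sum $S$ of their values. It gives $|N-\mu|\le\delta\mu$ and $|S-\mu\bar v|\le\delta b\mu$. Hence $|S-N\bar v|\le2\delta b\mu\le4\delta bN$.
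\end{proof}

\section{Problem Statement and Model}

The model is that of \cite{SY}. The latent variables $\theta=(\theta_1,\dots,\theta_n)$ are independent and uniform on $[0,1]$. The unknown tensor is $F(u,v,w)=f(\theta_u,\theta_v,\theta_w)$, where $f:[0,1]^3\to[-1,1]$ is symmetric and $L$-Lipschitz. By symmetry we index entries by unordered triples $\tau$, with repetitions allowed.

As in \cite{SY}, there are two fresh samples $(\Omega_1,M_1)$ and $(\Omega_2,M_2)$. Given $\theta$, the triple $\tau$ belongs to $\Omega_i$ with probability $p$, the value $M_i(\tau)\in[-1,1]$ has mean $F(\tau)$, and all these indicators and values are independent. The law of the noise may vary with $\tau$. We see $M_i(\tau)$ only if $\tau\in\Omega_i$, and an unseen value counts as $0$ in all formulas. An estimate $\hat F$ is judged by
\[
\MSE=\E\avg_{(u,v,w)\in[n]^3}\big(\hat F(u,v,w)-F(u,v,w)\big)^2
\]
and by $\|\hat F-F\|_{\max}$, the largest absolute error of an entry.

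We say that $f$ has \emph{$\eps$-approximate rank $r$} if $\sup|f-f_r|\le\eps$ for a function
\[
f_r(s_1,s_2,s_3)=\sum_{k=1}^r\lambda_kq_k(s_1)q_k(s_2)q_k(s_3),
\]
where the $\lambda_k$ are nonzero and the $q_k$ are orthonormal in $L^2[0,1]$ with $|q_k|\le B$. If $\eps=0$, we say that $f$ has \emph{rank $r$}, or finite spectrum. Throughout, $p=n^{-3/2+\kappa}$ with $\kappa\in(0,\frac12)$. The \emph{model constants} $\kappa,r,B,L,\lambda_1,\dots,\lambda_r$ are fixed, and $n$ is large.

A \emph{vertex} is a set of one or two coordinates, and we identify $a$ with $\{a\}$. For a vertex $x$, let $q(x)\in\mathbb R^r$ have $k$th entry $\prod_{a\in x}q_k(\theta_a)$. Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$. For disjoint vertices $x,y$ of different sizes,
\begin{equation}\label{eq:bilinear}
|F(x\cup y)-q(x)^T\Lambda q(y)|\le\eps .
\end{equation}

\section{Algorithm}

By \eqref{eq:bilinear} and orthonormality, following an observed entry from one vertex to another acts on $q$, on average, as multiplication by $\Lambda$. The algorithm of \cite{SY} takes $2t+1$ such steps from each of two coordinates in order to estimate the ideal distance
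\[
d(u,v)=\big\|\Lambda^{2t+1}(q(u)-q(v))\big\|_2^2,
\qquad
t=\Big\lceil\frac{\ln n}{2\ln(p^2n^3)}\Big\rceil=\Big\lceil\frac1{4\kappa}\Big\rceil .
\]

\subsection{Formal Description}

We restate the algorithm in notation that treats singletons and pairs alike. A ratio with denominator zero is set to $0$.

\medskip\noindent{\bf Step 1: Splitting the coordinates.}
Let $H_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $H_2=[n]\setminus H_1$.

\medskip\noindent{\bf Step 2: Growing a tree from each root $u$.}
Start with the layer $\cL_0=\{u\}$ and the weight $N_u(u)=1$. For $j=1,\dots,2t$, call a coordinate unvisited if it occurs in no vertex of $\cL_0,\dots,\cL_{j-1}$, and define a pool $R_j$ and a set of candidates $\cC_j$ as follows.
\begin{itemize}
\item For odd $j$, $R_j$ consists of the unvisited coordinates in $H_1$, and $\cC_j$ of the pairs in $R_j$.
\item For even $j$, $R_j$ consists of all unvisited coordinates, and $\cC_j$ of the singletons in $R_j$.
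\end{itemize}
A candidate $x\in\cC_j$ joins $\cL_j$ if $x\cup y\in\Omega_1$ for some $y\in\cL_{j-1}$. It picks one such $y$ uniformly at random as its parent and receives the weight $N_u(x)=N_u(y)M_1(x\cup y)\in[-1,1]$. Write $\cS_u=\cL_{2t}$ for the last layer.

\medskip\noindent{\bf Step 3: Computing distances.}
For $u,v\in[n]$, let $R_{uv}$ consist of the coordinates in $H_2$ that occur in neither of the two trees, and let $\cC_{uv}$ be the set of pairs in $R_{uv}$. Put $\mu_{uv}=p^2|\cC_{uv}||\cS_u||\cS_v|$ and
\begin{gather*}
T_{uv}(x)=\sum_{a\in\cS_u,\ b\in\cS_v,\ a\ne b}N_u(a)N_v(b)M_1(a\cup x)M_1(b\cup x),\\
Z_{uv}=\frac1{\mu_{uv}}\sum_{x\in\cC_{uv}}T_{uv}(x),
\qquad
\dist(u,v)=Z_{uu}+Z_{vv}-Z_{uv}-Z_{vu}.
\end{gather*}

\medskip\noindent{\bf Step 4: Averaging over neighbors.}
Given a threshold $\eta$, call $a$ a \emph{neighbor} of $u$ if $\dist(u,a)\le\eta$. The estimate $\hat F(u,v,w)$ is the average of $M_2(a,b,c)$ over the triples $a\le b\le c$ in $\Omega_2$ such that $a,b,c$ are neighbors of $u,v,w$ respectively.

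\medskip
We call this the \emph{original} estimator. In the notation of \cite{SY}, the sets $\cL_{2s}$, $\cL_{2s-1}$ and $\cC_{uv}$ are $\cS_{u,s}$, $\mathcal U_{u,s}$ and $\mathcal V_B(u,v,t)$.

\subsection{A Clipped Variant}

Let $D=\lceil4/(1-2\kappa)\rceil$, and let $\tilde T_{uv}(x)$ be the point of $[-D^2,D^2]$ nearest to $T_{uv}(x)$. Define $\tilde Z_{uv}$ from $\tilde T_{uv}$ as in Step 3. The \emph{clipped} estimator uses $\tilde Z$ in place of $Z$ and is otherwise unchanged.

\section{Main Result}

Let
\[
\psi_*=\frac{\kappa+4\kappa t-1}{3}\ \ge\ \frac\kappa3 .
\]
For $\psi\in(0,\kappa)$, the exponent in our failure probability is
\begin{equation}\label{eq:gamma}
\gamma=\begin{cases}
\min\{2\psi,\ (\psi+3\psi_*)/2\}&\text{for the original estimator},\\
2\psi&\text{for the clipped estimator}.
\end{cases}
\end{equation}
Thus the original estimator has $\gamma=2\psi$ exactly when $\psi\le\psi_*$.

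\subsection{Finite spectrum}

\begin{theorem}\label{thm:main}
Let $f$ be $L$-Lipschitz of rank $r$, and let $p=n^{-3/2+\kappa}$ with $\kappa\in(0,\frac12)$. Let $\psi\in(0,\kappa)$ and $\eta=\Theta(n^{-(\kappa-\psi)})$. Then both estimators satisfy
\[
\MSE=O\big(n^{-(\kappa-\psi)}\big),
\]
and, with probability $1-\exp(-\Omega(n^{\gamma}))$,
\[
\|\hat F-F\|_{\max}=O\big(n^{-(\kappa-\psi)/2}\big).
\]
\end{theorem}

The assumptions, threshold and error rates are those of \cite[Theorem 5.1]{SY}, without the restriction $\psi<\frac38$. When $\gamma=2\psi$, the probability is also the one stated there, namely $1-O(n^4\exp(-\Theta(n^{2\psi})))$.

\subsection{Approximately finite spectrum}

Theorem \ref{thm:main} is the case $\eps=0$ of the next statement, which is the one we prove.

\begin{theorem}\label{thm:pert}
There is a constant $C$, depending only on the model constants, with the following property. Let $f$ be $L$-Lipschitz of $\eps$-approximate rank $r$, let $\psi\in(0,\kappa)$, and suppose that $\eta\ge C\eps$ and $\eta=\Omega(n^{-(\kappa-\psi)})$. Then both estimators have $\MSE=O(\eta)$, and $\|\hat F-F\|_{\max}=O(\sqrt\eta)$ with probability $1-\exp(-\Omega(n^\gamma))$.
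\end{theorem}

Taking $\eta$ of order $n^{-(\kappa-\psi)}+\eps$ gives the rates of \cite[Theorem 5.2]{SY}. That theorem allows a failure probability $O(n^{-2})$, so it follows for the original estimator and every $\psi$.

\subsection{Discussion of the Failure Probability}

The only case in which $\gamma<2\psi$ is that of the original estimator with $\psi>\psi_*$. There the exponent cannot be improved.

\begin{proposition}\label{prop:lower}
Let $\psi_*<\psi<\kappa$, $\gamma=(\psi+3\psi_*)/2$ and $\eta=\Theta(n^{-(\kappa-\psi)})$. There is an instance of the model with $f$ equal to a constant $\lambda>0$ on which the original estimator satisfies
\[
\bP\big(\|\hat F-F\|_{\max}\ge\lambda\big)\ge\exp\big(-O(n^\gamma\ln n)\big).
\]
\end{proposition}

For example, $\kappa=\frac14$ and $\psi=\frac16$ give $\gamma=\frac5{24}<\frac13=2\psi$, which contradicts the probability stated in \cite[Theorem 5.1]{SY}. Theorem \ref{thm:main} therefore proves that statement for every pair $(\kappa,\psi)$ for which it is true. The proposition is proved in Appendix \ref{app:lower} and plays no part in the proofs of the theorems.

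\section{Proof}\label{sec:proof}

All errors are measured by one parameter $\delta$, assumed to satisfy
\begin{equation}\label{eq:delta}
\eps\le\delta\le\tfrac12,\qquad\delta=\Omega(n^{-(\kappa-\psi)}).
\end{equation}
In particular $\delta\ge n^{-\kappa}$ for large $n$. In bounds on errors and sizes, the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ depend only on the model constants. In bounds on probabilities, they may also depend on $\psi$ and on the constant in \eqref{eq:delta}.

An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $\exp(-\Omega(n^{2\psi}))$. This property survives a union bound over polynomially many events. Since $\delta^2n^{2\kappa}=\Omega(n^{2\psi})$, the estimates in \eqref{eq:bern} and Lemma \ref{lem:sample} hold w.o.p.\ whenever $\mu$, respectively $\pi m$, is $\Omega(n^{2\kappa})$.

We deduce the theorems from the following lemma, which is proved in Section \ref{sec:dist}.

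\begin{lemma}\label{lem:dist}
Assume \eqref{eq:delta}. For either estimator, with probability $1-\exp(-\Omega(n^\gamma))$,
\[
\dist(u,v)=d(u,v)+O(\delta)\qquad\text{for all }u,v\in[n].
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:pert}]
No entry has error above $2$, so we may assume $\eta\le1$. Put $\delta=\eta/C$, where $C\ge2$ is chosen below. Then \eqref{eq:delta} holds, and we work on the event of Lemma \ref{lem:dist}.

\medskip\noindent{\em Neighbors have similar entries.}
If $a$ is a neighbor of $u$, then $d(u,a)=O(\eta)$, so $q(a)=q(u)+O(\sqrt\eta)$ because $\Lambda$ is invertible. Up to an error $\eps\le\sqrt\eta$, the entry $F(a,b,c)$ is a fixed trilinear form in the bounded vectors $q(a),q(b),q(c)$. Hence, whenever $a,b,c$ are neighbors of $u,v,w$,
\begin{equation}\label{eq:bias}
F(a,b,c)=F(u,v,w)+O(\sqrt\eta).
\end{equation}

\noindent{\em There are many neighbors.}
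If $|\theta_a-\theta_u|\le\sqrt\delta$, then orthonormality gives
\[
\|\Lambda(q(u)-q(a))\|_2^2=\iint\big(f_r(\theta_u,s,s')-f_r(\theta_a,s,s')\big)^2\,ds\,ds'\le(L\sqrt\delta+2\eps)^2 .
\]
So $d(u,a)$ and $\dist(u,a)$ are $O(\delta)$. We fix $C$ large enough that every such $a$ is a neighbor of $u$. Given $\theta_u$, the events $|\theta_a-\theta_u|\le\sqrt\delta$ for $a\ne u$ are independent, and each has probability at least $\sqrt\delta$. Apply \eqref{eq:bern} with relative deviation $\frac12$, noting that $n\sqrt\delta\ge\delta^2n^{2\kappa}$. It shows that w.o.p.\ every $u$ has $\Omega(n\sqrt\delta)$ such coordinates $a$ in each of the first, middle and last thirds of $[n]$.

\medskip\noindent{\em Averaging.}
Condition on $\theta$ and on the computed distances, and fix $u,v,w$. Let $m$ be the number of triples $a\le b\le c$ of neighbors of $u,v,w$. Taking one coordinate from each third shows that
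\[
pm=\Omega(pn^3\delta^{3/2})=\Omega(n^{3/2-\kappa/2})=\Omega(n^{2\kappa}).
\]
By Lemma \ref{lem:sample} applied to the second sample, w.o.p.\ $\hat F(u,v,w)$ is within $4\delta$ of the average of $F$ over these $m$ triples. With \eqref{eq:bias} and a union bound, this gives $\|\hat F-F\|_{\max}=O(\sqrt\eta)$ with the stated probability. Finally, $\MSE\le O(\eta)+4\exp(-\Omega(n^\gamma))=O(\eta)$.
\end{proof}

\section{Proving that the distance estimates are accurate}\label{sec:dist}

We assume \eqref{eq:delta} throughout this section.

\subsection{The Gram matrix of a pool}

For a set $\cC$ of vertices, let $G(\cC)=\avg_{x\in\cC}q(x)q(x)^T$. The next lemma is the only place in this section where the randomness of $\theta$ is used.

\begin{lemma}\label{lem:gram}
Let $R\subseteq[n]$ be determined by $\Omega_1$, and let $\cC$ be the set of all singletons in $R$ or the set of all pairs in $R$. Then w.o.p.\ either $|R|<n/4$ or $G(\cC)=I+O(\delta)$.
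\end{lemma}

\begin{proof}
Condition on $\Omega_1$, which is independent of $\theta$, and suppose $|R|\ge n/4$. Fix $k,l\in[r]$. The variables $h_a=q_k(\theta_a)q_l(\theta_a)$ are independent and bounded, with mean $I_{kl}$. By \eqref{eq:bern}, w.o.p.\ their average $\bar h$ over $R$ is $I_{kl}+O(\delta)$. For singletons, $G(\cC)_{kl}=\bar h$. For pairs, $G(\cC)_{kl}=\avg_{a\ne b}h_ah_b=\bar h^2+O(1/n)$, and $I_{kl}^2=I_{kl}$.
\end{proof}

\subsection{Growth of a tree}

For the tree rooted at $u$, put $Y_{u,j}=\avg_{y\in\cL_j}N_u(y)q(y)$, a bounded vector. Let $x$ be a vertex that is disjoint from the vertices of $\cL_j$ and of the other size. Averaging \eqref{eq:bilinear} gives
\begin{equation}\label{eq:step}
\avg_{y\in\cL_j}N_u(y)F(x\cup y)=q(x)^T\Lambda Y_{u,j}+O(\delta).
\end{equation}

Define nominal layer sizes by $\ell_0=1$, with $\ell_j=pn^2\ell_{j-1}$ for odd $j$ and $\ell_j=pn\ell_{j-1}$ for even $j$. Thus $\ell_{2s}=n^{2\kappa s}$ and $\ell_{2s-1}=n^{2\kappa s+1/2-\kappa}$. The choice of $t$ gives $2\kappa(t-1)<\frac12\le2\kappa t<1$, where the last inequality uses $\kappa<\frac12$ if $t=1$ and $t\le2(t-1)$ otherwise. Therefore, for $0\le j\le2t$,
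\begin{equation}\label{eq:sizes}
p\ell_j=o(1),\qquad \ell_j\ge n^{2\kappa}\ \text{ if }j\ne0,\qquad \ell_j=o(n)\ \text{ if }j\ne2t-1 .
\end{equation}

\begin{lemma}\label{lem:tree}
W.o.p., for every root $u$ and all $0\le j\le2t$,
\[
|\cL_j|\asymp\ell_j\qquad\text{and}\qquad Y_{u,j}=\Lambda^jq(u)+O(\delta).
\]
\end{lemma}

\begin{proof}
Fix $u$ and use induction on $j$. The case $j=0$ is trivial. For $j\ge1$, condition on all of $\theta$ and on the construction up to depth $j-1$, and suppose the claim holds up to that depth.

First, $|R_j|\ge n/4$. Indeed, for odd $j$ the earlier layers cover $o(n)$ coordinates by \eqref{eq:sizes}. For even $j$ they cover $o(n)$ coordinates of $H_2$, because the odd layers lie in $H_1$.

Step $j$ inspects the triples $x\cup y$ with $x\in\cC_j$ and $y\in\cL_{j-1}$. These are distinct, since $x$ is the part of the triple that lies in $R_j$. They are also new, since they avoid the coordinates of $\cL_0,\dots,\cL_{j-2}$, while every triple inspected earlier contains such a coordinate. So the candidates are independent items in the sense of Lemma \ref{lem:sample}. Each is selected with probability
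\[
\pi=1-(1-p)^{|\cL_{j-1}|}\asymp p\ell_{j-1},\qquad\text{so that}\qquad\pi|\cC_j|\asymp\ell_j\ge n^{2\kappa}.
\]
Given that $x$ is selected, its parent is uniform on $\cL_{j-1}$ by symmetry. By \eqref{eq:step}, the bounded vector $N_u(x)q(x)$ then has conditional mean $q(x)q(x)^T\Lambda Y_{u,j-1}+O(\delta)$. Lemma \ref{lem:sample}, applied to each of its $r$ entries, gives w.o.p.
\[
|\cL_j|\asymp\ell_j\qquad\text{and}\qquad Y_{u,j}=G(\cC_j)\Lambda Y_{u,j-1}+O(\delta).
\]

Now remove the conditioning. The pool $R_j$ is determined by $\Omega_1$, so we may intersect with the event of Lemma \ref{lem:gram}, on which $G(\cC_j)=I+O(\delta)$. This completes the induction step. There are only $2t$ steps, so the constants stay bounded.
\end{proof}

\subsection{Joining two trees: proof of Lemma \ref{lem:dist}}

\begin{proof}
Fix $u$ and $v$, possibly equal, and drop the subscript $uv$. By the definitions of $\dist$ and $d$ and a union bound, it suffices to show that $Z$ and $\tilde Z$ equal $q(u)^T\Lambda^{4t+2}q(v)+O(\delta)$ with the respective probabilities.

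Condition on $\theta$ and on the construction of both trees, and assume the conclusion of Lemma \ref{lem:tree}. Only even layers meet $H_2$, so $|R|\ge n/4$ by \eqref{eq:sizes}. By Lemma \ref{lem:gram} we may also assume $G(\cC)=I+O(\delta)$. We have $|\cS_u|\asymp|\cS_v|\asymp n^{2\kappa t}$, and hence
\begin{equation}\label{eq:mu}
\mu\asymp p^2n^{2+4\kappa t}=n^{\kappa+3\psi_*}\ge n^{2\kappa}.
\end{equation}
The triples $a\cup x$ with $a\in\cS_u\cup\cS_v$ and $x\in\cC$ are distinct, since $x$ is the part of the triple that lies in $R$. Each has at least two coordinates in $H_2$, so neither tree inspected it. The variables $T(x)$ are therefore independent.

\medskip\noindent{\em The mean.}
We have $\E T(x)=p^2\sum_{a\ne b}N_u(a)N_v(b)F(a\cup x)F(b\cup x)$. Adding the terms $a=b$ to this sum changes $\E Z$ by at most $1/|\cS_u|=O(\delta)$. The sum then factors, and \eqref{eq:step} and Lemma \ref{lem:tree} give
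\begin{equation}\label{eq:mean}
\E Z=Y_{u,2t}^T\Lambda G(\cC)\Lambda Y_{v,2t}+O(\delta)=q(u)^T\Lambda^{4t+2}q(v)+O(\delta).
\end{equation}

\noindent{\em The clipped sum.}
Let $K_x$ be the number of $a\in\cS_u\cup\cS_v$ with $a\cup x\in\Omega_1$. Then
\[
|T(x)|\le K_x(K_x-1)\qquad\text{and}\qquad\bP(K_x\ge k)\le\big(p|\cS_u\cup\cS_v|\big)^k\le(pn)^k .
\]
The variables $\tilde T(x)$ are bounded by $D^2$ and vanish unless $K_x\ge2$, so
\[
\sum_x\bP(\tilde T(x)\ne0)\le|\cC|p^2|\cS_u\cup\cS_v|^2\asymp\mu .
\]
By \eqref{eq:bern} and \eqref{eq:mu}, w.o.p.\ $\tilde Z=\E\tilde Z+O(\delta)$.

\medskip\noindent{\em The effect of clipping.}
Let $W=\sum_xK_x\Ind(K_x>D)$. Clipping changes $T(x)$ only if $K_x>D$, and then by at most $K_x^2$. Hence $|Z-\tilde Z|\le W^2/\mu$. Since $(pn)^D\le n^{-2}$ and $pn\to0$, independence gives
\[
\E e^W\le\Big(1+\sum_{k>D}(epn)^k\Big)^{n^2}\le(1+n^{-2})^{n^2}\le e .
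\]
In particular $\E W^2\le2e$, so $\E\tilde Z=\E Z+O(1/\mu)=\E Z+O(\delta)$. Together with \eqref{eq:mean}, this proves the claim for $\tilde Z$. By Markov's inequality, \eqref{eq:delta} and \eqref{eq:mu},
\[
\bP(|Z-\tilde Z|>\delta)\le\bP\big(W>\sqrt{\delta\mu}\big)\le e^{1-\sqrt{\delta\mu}}=\exp\big(-\Omega(n^{(\psi+3\psi_*)/2})\big).
\]
This proves the claim for $Z$, with $\gamma$ as in \eqref{eq:gamma}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SY}
D.~Shah and C.~L. Yu, ``Robust max entrywise error bounds for tensor estimation from sparse observations via similarity based collaborative filtering,'' \emph{IEEE Transactions on Information Theory}, 2023. Statement numbers refer to arXiv:1908.01241.

\bibitem{BCSY}
C.~Borgs, J.~Chayes, D.~Shah, and C.~L. Yu, ``Iterative collaborative filtering for sparse matrix estimation,'' \emph{Operations Research}, 2021. arXiv:1712.00710.

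\bibitem{AS}
E.~Abbe and C.~Sandon, ``Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery,'' in \emph{IEEE Symposium on Foundations of Computer Science}, 2015.

\bibitem{YX}
C.~L. Yu and X.~Xi, ``Tensor completion with nearly linear samples given weak side information,'' \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, vol.~6, no.~2, article 39, 2022.

\bibitem{BM}
B.~Barak and A.~Moitra, ``Noisy tensor completion via the sum-of-squares hierarchy,'' in \emph{Conference on Learning Theory}, 2016.

\bibitem{MS}
A.~Montanari and N.~Sun, ``Spectral algorithms for tensor completion,'' \emph{Communications on Pure and Applied Mathematics}, vol.~71, no.~11, pp.~2381--2425, 2018.

\bibitem{SZ}
L.~Stephan and Y.~Zhu, ``A non-backtracking method for long matrix and tensor completion,'' arXiv:2304.02077, 2023.

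\bibitem{CLPC}
C.~Cai, G.~Li, H.~V. Poor, and Y.~Chen, ``Nonconvex low-rank tensor completion from noisy data,'' in \emph{Advances in Neural Information Processing Systems}, 2019. arXiv:1911.04436.

\bibitem{SW}
M.~\v{S}ileikis and L.~Warnke, ``Upper tail bounds for stars,'' arXiv:1901.10637, 2019.

\bibitem{AkS}
M.~Akhmejanova and M.~\v{S}ileikis, ``On the upper tail of star counts in random graphs,'' arXiv:2501.03404, 2025.

\bibitem{DHWZ}
G.~Dai, Y.~He, K.~Wang, and Y.~Zhu, ``Concentration of bounded sparse chaoses and sparse Khatri--Rao embeddings,'' arXiv:2609.28875, 2026.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\end{thebibliography}

\appendix
\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We show that adding $O(n^\gamma)$ observations to a typical sample leaves one coordinate with no neighbor other than itself.

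\begin{proof}
Let $u=n\in H_2$ and $f\equiv\lambda$, so that $r=1$, $q_1\equiv1$ and $d\equiv0$. In both samples, let $M_i(\tau)$ be Bernoulli with mean $\lambda$ if $u\in\tau$, and equal to $\lambda$ otherwise. All weights are then nonnegative.

By \eqref{eq:mu}, with probability $1-o(1)$ we have $\mu_{ua}\asymp\mu_{uu}\asymp n^{\kappa+3\psi_*}$ for all $a$. These quantities depend only on $\Omega_1$, so the implied constants can be chosen independently of $\lambda$. Fix $\lambda\in(0,\frac12]$ small enough that $\mu_{ua}\ge4\lambda\mu_{uu}$ on this event. Let $k=\lceil An^\gamma\rceil$ for a large constant $A$. Since $\gamma=2\kappa t-(1-\kappa-\psi)/2$, we have $k=o(n^{2\kappa t})$.

\medskip\noindent{\em A typical sample.}
We claim that the following also hold with probability $1-o(1)$.
\begin{itemize}
\item[(i)] $|\dist(u,a)|=O(\eta)$ for all $a$.
\item[(ii)] Some pair $x\in\cC_{uu}$ lies in no triple of $\Omega_1$.
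\item[(iii)] There is a set $J\subseteq\cS_u$ of size $k$ such that each $b\in J$ has $N_u(b)=\lambda^{2t-1}$, and has $N_a(b)=\lambda^{2t}$ whenever $a\ne u$ and $b\in\cS_a$.
\end{itemize}
Item (i) is Lemma \ref{lem:dist} with $\delta=\eta$. Item (ii) holds because $|\cC_{uu}|\asymp n^2$ and $\E|\Omega_1|=o(n^2)$.

For (iii), each $b\in\cS_u$ has $N_u(b)\in\{0,\lambda^{2t-1}\}$. By Lemma \ref{lem:tree} these weights average to $\lambda^{2t}+o(1)$, so $\Omega(n^{2\kappa t})$ of them equal $\lambda^{2t-1}$. Since $u$ lies in no pair of any tree, the second condition can fail only if $b$ descends from $u$ in the tree of some $a\ne u$. In that case $b$ is joined to $u$ by an observed path with disjoint vertices and length $2s$, where $1\le s<t$. The expected number of such $b$ is at most $\sum_{1\le s<t}(n^3p^2)^s=o(n^{2\kappa t})$, and Markov's inequality gives (iii).

\medskip\noindent{\em Planting a star.}
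Add to $\Omega_1$ the set $P=\{b\cup x:b\in J\}$ of $k$ triples, each of which has value $\lambda$. No tree changes, because $x\subseteq H_2$. No $Z_{aa}$ decreases, because all values are nonnegative. In $Z_{uu}$ and $Z_{ua}$ only the term indexed by $x$ can change, because $J$ avoids $R_{uu}$ and $R_{ua}$.

By (ii) and (iii), $Z_{uu}$ increases by $\Delta=k(k-1)\lambda^{4t}/\mu_{uu}$. For $a\ne u$, the quantity $Z_{ua}=Z_{au}$ increases by at most $k(k-1)\lambda^{4t+1}/\mu_{ua}\le\Delta/4$. Hence $\dist(u,a)$ increases by at least $\Delta/2\asymp A^2n^{\psi-\kappa}$. By (i), it now exceeds $\eta$ for every $a\ne u$ if $A$ is large, while $\dist(u,u)=0$. If also $(u,u,u)\in\Omega_2$, then $\hat F(u,u,u)=M_2(u,u,u)\in\{0,1\}$, and the error is at least $\lambda$.

\medskip\noindent{\em The probability.}
There are at most $n^{k+2}$ possible sets $P$. So some fixed $P$ is a valid choice above on an event of probability at least $n^{-k-2}/2$. The triples of $P$ are unobserved on that event, and making them observed multiplies its probability by $(p/(1-p))^k$. Independently, $(u,u,u)\in\Omega_2$ with probability $p$. The error is therefore at least $\lambda$ with probability at least $p^{k+1}n^{-k-2}/2=\exp(-O(n^\gamma\ln n))$.
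\end{proof}

\end{document}
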